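# Stackelberg Least Squares under Arbitrary Manipulation Norms: Linear Convergence and Sharp Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the least squares Stackelberg prediction game, a learner publishes a linear predictor, and data providers pay to move their features towards the predictions they want. Bishop et al. proved that bisection search converges linearly to a global optimum when the payment is a squared Euclidean distance, and asked what happens for other costs. We answer this question for squared norms. Linear convergence holds whenever the unit ball is a convex hull of given ellipsoids, which includes the $\ell_1$ and group norms. For every norm, it holds down to an additive error of $\gamma R^2/(4n)$, where $\gamma$ is the price of manipulation, $R^2$ bounds the mean squared norm of the examples, and $n$ is the dimension. Improving the constant $1/4$ is NP-hard. Below this threshold, we give an algorithm and an unconditional lower bound which match up to a polynomial factor.

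## 1 Introduction

People who are scored by a regression model often have a score in mind, and some freedom in what they report. A learner who knows their goals can plan for this. Brückner and Scheffer [8] modelled the situation as a Stackelberg prediction game (SPG), a bilevel problem which is in general nonconvex.

Bishop et al. [5] identified an SPG which can nevertheless be solved globally. Both players have squared losses, and replacing $x$ by $\hat x$ costs $\gamma\|x-\hat x\|_2^2$. Their main theorem states that bisection search reaches accuracy $\epsilon$ in logarithmically many iterations, each of which solves a quadratic program with one constraint. Later work has made the solution much faster, always for the same cost.

The Euclidean cost is a strong assumption. It makes many small misreports cheaper than one misreport of the same total size. If features are falsified one at a time, or one document at a time, then an $\ell_1$ or group norm is more appropriate. The existing analyses do not cover such norms, since they depend on having a single quadratic constraint. Bishop et al. leave open whether similar algorithms exist for other costs.

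We extend their theorem to the cost $\gamma\|x-\hat x\|^2$ for a general norm. Suppose there are $m$ examples in $\mathbb R^n$, with labels $y$ and mean squared norm at most $R^2$, and put $\Delta=\gamma R^2/4$. Errors are additive in the mean squared loss. Our contributions are the following.

- **Linear convergence beyond $\ell_2$.** Suppose the unit ball is the convex hull of $M$ centred, possibly degenerate, ellipsoids. Then $\log_2(2\min\{y^Ty/m,\Delta/n\}/\epsilon)$ bisection steps suffice, each solving $M$ one-constraint quadratic programs (Theorem 3). The case $M=1$ gives the theorem of [5], with an iteration bound that is never larger.
- **A sharp threshold for all norms.** Error $\Delta/n+\epsilon$ is always attainable in time polynomial in the input length and $\log(1/\epsilon)$ (Theorem 4). Error $(1-\delta)\Delta/n$ is NP-hard for every fixed $\delta\in(0,1)$ (Theorem 6).
- **The complexity below the threshold.** For $\epsilon<\Delta/n$, the worst-case number of norm evaluations needed is $(\Delta/(n\epsilon))^{(n-1)/2}$, up to a factor polynomial in the input length (Theorems 5 and 7). The worst case over all dimensions is $\exp(\Delta/(2e\epsilon))$, up to the same kind of factor.

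As a complement, we show that $p=1$ and $p=2$ are the only tractable $\ell_p$ costs unless P = NP (Proposition 2).

## 2 Related Work

Wang et al. [21] replaced the bisection search of [5] by one semidefinite or second-order cone program. Wang et al. [22] then rewrote the game as least squares on the Euclidean sphere, and solved it with $\tilde O(1/\sqrt\epsilon)$ matrix-vector products. Wei et al. [23] recently gave an ADMM solver for that formulation. Our change of variables is the one in [22], with a dual norm in place of the Euclidean norm. We do not claim a faster solver for the Euclidean case. To our knowledge, however, no global guarantee was previously known for this game under a norm that does not come from an inner product. Dong et al. [9] used dual norms to describe best responses in strategic classification, under conditions that make the learner's problem convex.

Several of our tools come from convex geometry. The fact that the boundary of a polyhedron can be searched one facet at a time appears in Mangasarian [13]. Lemma 4 is a constructive form of one half of the classical theorem that the identity of an $n$-dimensional normed space has 2-summing norm $\sqrt n$ [11]. Lemma 5 is Dudley's construction [10]. Random directions and hidden spherical caps are the standard tools for approximating radii of convex bodies [7]. That work concerns multiplicative error, whereas we determine the additive error, including its constant.

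On the hardness side, Brieden [6] showed that norm maximisation over polytopes has no constant-factor approximation unless P = NP. Theorem 6 rests on the same phenomenon, and we derive what we need from two-prover games, in the spirit of [3]. Hardness of the $2\to s$ operator norm for $s<2$ [19] and $s=4$ [2] is closely related to Proposition 2, whose proof uses Nesterov's encoding of cliques by cubic forms [15].

## 3 Model

The learner holds verified triples $(x_i,y_i,z_i)\in\mathbb R^n\times\mathbb R\times\mathbb R$ for $i\in[m]$. Here $y_i$ is the correct label and $z_i$ is the label the provider wants. We collect these in $X\in\mathbb R^{m\times n}$ and $y,z\in\mathbb R^m$. Fix $\gamma>0$ and a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The loss of a predictor $w$ is

$$L(w)=\frac1m\sum_{i=1}^m(w^Tx_i^*-y_i)^2,\qquad x_i^*\in\operatorname*{argmin}_{\hat x}\ (w^T\hat x-z_i)^2+\gamma\|\hat x-x_i\|^2. \tag{1}$$

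We will see that $L$ does not depend on how ties are broken. Write $\mathrm{OPT}=\inf_wL(w)$, which need not be attained. We call $w$ *$\epsilon$-optimal* if $L(w)\le\mathrm{OPT}+\epsilon$. Throughout, $R>0$ and

$$\frac1m\sum_i\|x_i\|^2\le R^2,\qquad \Delta=\frac{\gamma R^2}{4},\qquad q_{\max}=\min\Big\{\frac{y^Ty}{m},\frac\Delta n\Big\}.$$

The data, $\gamma$, $R^2$ and $\epsilon$ are rational. A general norm is given by an oracle which evaluates it to any requested precision, together with an integer $\beta$, in unary, such that $2^{-\beta}\|x\|_2\le\|x\|\le2^\beta\|x\|_2$. We write $\mathrm{poly}$ for a polynomial in the total input length. In particular, the accuracy enters $\mathrm{poly}$ only through the number of bits of $\epsilon$.

## 4 Preliminaries

We will rewrite (1) as least squares on the unit sphere of a norm. That problem splits into one over the unit ball and one over its exterior. The first is convex. We solve the second by bisection search, with trust region problems at each step. The tools we need are the following.

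### 4.1 Convex and Trust Region Problems

**Theorem 1** (special case of [12, Theorem 4.3.13]). *Given a norm as above, a rational convex quadratic or linear function $g$, and a rational $\eta>0$, one can find in oracle-polynomial time a rational point of the unit ball at which $g$ is within $\eta$ of its minimum over the ball.*

In particular, each of $\|\cdot\|$ and $\|\cdot\|_*$ can be evaluated from the other.

**Theorem 2** ([20, 24]; see also [4]). *Given a rational quadratic function, an ellipsoid defined by a rational strictly convex quadratic inequality, and a rational $\eta>0$, one can find in polynomial time a rational point of the ellipsoid at which the function is within $\eta$ of its maximum.*

Both running times are polynomial in $\log(1/\eta)$. Where the cited statements allow a slightly infeasible output, shrinking it towards the centre gives the forms above.

### 4.2 Spherical Caps

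**Lemma 1** (standard). *Let $\xi$ be uniform on the unit sphere of $\mathbb R^{d+1}$, where $d\ge1$, and let $0<\sigma\le1$. Then $\sigma^d/(2d)\le\Pr[\xi_1^2\ge1-\sigma^2]\le\sigma^d$.*

*Proof.* The probability equals $\sigma^dJ(\sigma)/J(1)$, where $J(\sigma)=\int_0^1t^{d-1}(1-\sigma^2t^2)^{-1/2}\,dt$. Moreover $1/d\le J(\sigma)\le J(1)\le\pi/2$. $\square$

## 5 Problem Reformulation

For $r=(u,\tau)\in\mathbb R^n\times\mathbb R$, define a norm and a convex quadratic by

$$N(r)=\Big(\frac4\gamma\|u\|_*^2+\tau^2\Big)^{1/2},\qquad f(r)=\frac1m\Big\|Xu+\frac{1+\tau}2z-y\Big\|_2^2.$$

For a predictor $w$, put $\alpha=\|w\|_*^2/\gamma$ and

$$\Phi(w)=\Big(\frac w{1+\alpha},\frac{\alpha-1}{\alpha+1}\Big).$$

**Lemma 2.** *The map $\Phi$ is a bijection from $\mathbb R^n$ onto $\{N=1\}\setminus\{(0,1)\}$, with inverse $(u,\tau)\mapsto2u/(1-\tau)$. Moreover $L=f\circ\Phi$, and $\mathrm{OPT}=\min\{f(r):N(r)=1\}$.*

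*Proof.* Let $w\ne0$. The least cost of shifting a prediction by $s$ is $\gamma s^2/\|w\|_*^2=s^2/\alpha$. So provider $i$ minimises the strictly convex function $(w^Tx_i+s-z_i)^2+s^2/\alpha$, which gives

$$w^Tx_i^*=\frac{w^Tx_i+\alpha z_i}{1+\alpha}.$$

This also holds for $w=0$, and proves $L=f\circ\Phi$.

The identity $4\alpha+(\alpha-1)^2=(\alpha+1)^2$ gives $N(\Phi(w))=1$. Conversely, if $N(u,\tau)=1$ and $\tau\ne1$, then $w=2u/(1-\tau)$ has $\alpha=(1+\tau)/(1-\tau)$, and is the unique preimage of $(u,\tau)$. The omitted point is the limit of $\Phi(w)$ as $\|w\|_*\to\infty$. $\square$

Let $r_0=(u_0,\tau_0)$ be a rational unconstrained minimiser of $f$, and let $f_0=f(r_0)$. Put $Z=[X\ \ z/2]$, $H=Z^TZ/m$ and $\Sigma=X^TX/m$. For a positive semidefinite $A$, write $\langle a,b\rangle_A=a^TAb$ and $\|a\|_A^2=a^TAa$. Then

$$f(r)=f_0+\|r-r_0\|_H^2.$$

Define the inner and outer problems by

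$$P=\min\{f(r):N(r)\le1\},\qquad q^*=\inf\{\|r-r_0\|_H^2:N(r)\ge1\}.$$

**Lemma 3.** *If $N(r^-)\le1\le N(r^+)$, then the segment $[r^-,r^+]$ contains a point $r$ with $N(r)=1$, and any such point has $f(r)\le\max\{f(r^-),f(r^+)\}$. Consequently $\mathrm{OPT}=\max\{P,f_0+q^*\}$.*

*Proof.* The first claim follows from continuity of $N$ and convexity of $f$. It implies $\mathrm{OPT}\le\max\{P,f_0+q^*\}$. The reverse inequality holds because the sphere is feasible for both problems. $\square$

If $H$ is singular then $q^*=0$, since we can leave the ball along its kernel. Otherwise $q^*$ is attained, and it is small whatever the norm.

**Lemma 4.** *If $H\succ0$, there is an explicit point $r$ with $N(r)\ge1$ and $\|r-r_0\|_H^2\le q_{\max}$.*

*Proof.* The point $(0,-1)$ has $N=1$ and $f=y^Ty/m$. As $f_0\ge0$, it remains to achieve $\Delta/n$.

Since $\Sigma$ is a principal submatrix of $H$, it is invertible. The numbers $\ell_i=x_i^T\Sigma^{-1}x_i$ have mean $\operatorname{tr}(\Sigma^{-1}\Sigma)=n$. Choose a nonzero $x_i$ maximising $\ell_i/\|x_i\|^2$. This ratio is then at least $n/R^2$. Set

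$$v=\frac{\sqrt\gamma\,\|x_i\|}{2\ell_i}\,\Sigma^{-1}x_i,\qquad h=(v,0).$$

Then $\|v\|_*\ge x_i^Tv/\|x_i\|=\sqrt\gamma/2$, so $N(h)\ge1$. Also $\|h\|_H^2=\gamma\|x_i\|^2/(4\ell_i)\le\Delta/n$. Finally $N(r_0+h)+N(r_0-h)\ge2N(h)\ge2$, so one of $r_0\pm h$ is as required. $\square$

Since $f_0\le P$, we conclude that $P\le\mathrm{OPT}\le P+\Delta/n$ for every norm.

## 6 Solving the Norm-Constrained Program

Suppose $H\succ0$. A *minorant* is a pair $(W,Q)$, where $W\subseteq\mathbb R^n$ is a subspace containing $u_0$, and $Q$ is a quadratic form with $0\le Q(u)\le\|u\|_*^2$ on $W$. We require that $W$ has a rational basis of polynomial size, in which $Q$ can be computed to $k$ bits in time polynomial in $k$ and the input length.

For a list $\mathcal Q$ of minorants, define

$$F(q)=\max_{(W,Q)\in\mathcal Q}\ \max\Big\{\frac4\gamma Q(u)+\tau^2\ :\ r=(u,\tau)\in W\times\mathbb R,\ \|r-r_0\|_H^2\le q\Big\}. \tag{2}$$

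Each inner maximum is a trust region problem, as in Theorem 2. A point of value at least $1$ in (2) has $N\ge1$. Hence $q_{\mathcal Q}=\min\{q\ge0:F(q)\ge1\}$ is at least $q^*$. For the empty list we set $F=0$ and $q_{\mathcal Q}=\infty$.

---

**Algorithm 1** Bisection search on the outer problem

**Input:** the game, a list $\mathcal Q$ of minorants, a tolerance $\epsilon$.

1. Compute $r_0$, and a minimiser $r^-$ of $f$ over $\{N\le1\}$.
2. If $H$ is singular, choose $r^+\in r_0+\ker H$ with $N(r^+)\ge1$, and go to step 5.
3. Set $q_1=0$ and $q_2=q_{\max}$. Let $r^+$ be the point from Lemma 4.
4. While $q_2-q_1\ge\epsilon$, put $q=(q_1+q_2)/2$ and evaluate $F(q)$.
   - If $F(q)\ge1$, set $q_2=q$ and let $r^+$ be a maximiser in (2).
   - Otherwise set $q_1=q$.
5. Find $r\in[r^-,r^+]$ with $N(r)=1$. Return $w$ with $\Phi(w)$ equal to $r$ up to working precision.

---

**Proposition 1.** *Algorithm 1 performs at most $\max\{0,\log_2(2q_{\max}/\epsilon)\}$ iterations of step 4, and runs in time $(1+|\mathcal Q|)\cdot\mathrm{poly}$. If $H$ is singular, its output is $\epsilon$-optimal. Otherwise*

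$$L(w)\le\mathrm{OPT}+(\bar q-q^*)+\epsilon,\qquad\text{where }\bar q=\min\{q_{\max},q_{\mathcal Q}\}.$$

*Proof.* Each iteration halves $q_2-q_1$, which gives the iteration bound. If $H$ is singular, then $f(r^+)=f_0\le P$, and Lemma 3 gives $f(r)\le P\le\mathrm{OPT}$.

Otherwise the loop maintains

$$q_1\le\bar q,\qquad N(r^+)\ge1,\qquad f(r^+)\le f_0+q_2.$$

Since $\bar q\ge q^*$, Lemma 3 gives

$$f(r)\le\max\{P,f_0+q_2\}\le\mathrm{OPT}+(\bar q-q^*)+(q_2-q_1).$$

The final slack $\epsilon-(q_2-q_1)$ is a positive rational of polynomial size, known in advance. Appendix A shows that all numerical errors fit within any such slack, in the stated time. $\square$

### 6.1 Linear Convergence

Consider norms whose duals have the form

$$\|w\|_*^2=\max_{j\in[M]}w^TQ_jw,\qquad Q_j\succeq0,\quad\sum_jQ_j\succ0, \tag{3}$$

where the rational matrices $Q_j$ are part of the input. Equivalently, the unit ball of $\|\cdot\|$ is the convex hull of the ellipsoids $\{Q_j^{1/2}v:\|v\|_2\le1\}$. This class contains:

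- the Euclidean and Mahalanobis norms, with $M=1$;
- weighted $\ell_1$ norms, with $M=n$;
- group norms $\sum_g\|x_g\|_2$ over a partition of the features, with one matrix per group;
- mixed norms $(\|x_I\|_1^2+\|x_{I^c}\|_2^2)^{1/2}$, with $M=|I|$;
- every norm whose unit ball is a polytope given by its vertices.

**Theorem 3.** *For every norm of the form (3), Algorithm 1 returns an $\epsilon$-optimal predictor after at most*

$$\max\Big\{0,\ \log_2\Big(\frac2\epsilon\min\Big\{\frac{y^Ty}m,\frac{\gamma R^2}{4n}\Big\}\Big)\Big\}$$

*iterations, each solving $M$ trust region problems in $n+1$ variables. The total time is polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* Use the minorants $(\mathbb R^n,\,u\mapsto u^TQ_ju)$. By (3), $N(u,\tau)\ge1$ holds if and only if $\frac4\gamma u^TQ_ju+\tau^2\ge1$ for some $j$. Thus $q_{\mathcal Q}=q^*$, and Proposition 1 applies with $\bar q=q^*$. $\square$

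In our normalisation, Theorem 3 of [5] gives $\log_2(2y^Ty/(m\epsilon))$ iterations for $M=1$ and $Q_1=I$. Without any structure on the norm, convergence remains linear down to $\Delta/n$.

**Theorem 4.** *For every norm, a predictor with $L(w)\le\mathrm{OPT}+\Delta/n+\epsilon$ can be computed deterministically in time $\mathrm{poly}$. If $[X\ z]$ has rank at most $n$, and in particular if $m\le n$, the term $\Delta/n$ can be dropped.*

*Proof.* Apply Proposition 1 with the empty list. The rank condition says that $H$ is singular. $\square$

### 6.2 Arbitrary Accuracy for Arbitrary Norms

To go below $\Delta/n$, we construct minorants from the oracle. We first do this on a subspace of dimension at most three, and then choose such subspaces at random. Assume $H\succ0$, and for a subspace $W$ put

$$q_W=\min\{\|r-r_0\|_H^2:r\in W\times\mathbb R,\ N(r)\ge1\}.$$

**Lemma 5.** *Let $W\ni u_0$ be a rational subspace of dimension $k\in\{1,2,3\}$, and let $0<\delta\le1$. One can construct a list $\mathcal Q$ of $O(\delta^{-(k-1)/2})$ minorants on $W$ such that $\sqrt{q_{\mathcal Q}}\le\sqrt{q_W}+\delta\sqrt\Delta$.*

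*Proof.* In this proof, inner products, lengths $|\cdot|$ and projections on $W$ refer to $\Sigma$. Let $B=\{u\in W:\|u\|_*\le1\}$. Since $|u|^2=\frac1m\sum_i(x_i^Tu)^2\le R^2\|u\|_*^2$, the set $B$ lies in the ball of radius $R$.

Choose $O(\delta^{-(k-1)/2})$ points $p_j$ on the sphere of radius $2R$, so that every point of that sphere is within $\sqrt\delta R$ of one of them. Radially projecting a grid on the surface of a cube achieves this. Let $b_j$ be the projection of $p_j$ onto $B$, and put

$$a_j=p_j-b_j,\qquad\varphi_j(u)=\frac{\langle a_j,u\rangle}{\langle a_j,b_j\rangle}.$$

Then $|a_j|\ge R$, and the denominator is the maximum of $\langle a_j,\cdot\rangle$ over $B$. As $B$ is symmetric, $|\varphi_j(u)|\le\|u\|_*$ on $W$. By Theorem 1 and strong convexity, $b_j$ can be computed to any precision, and the denominator is at least $2^{-\mathrm{poly}}$. So the pairs $(W,\varphi_j^2)$ are minorants.

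We claim that every boundary point $b$ of $B$ is within $\delta R$ of a point $b'$ with $\varphi_j(b')\ge1$ for some $j$. Choose an outer normal $a$ at $b$ with $|b+a|=2R$, and choose $p_j$ within $\sqrt\delta R$ of $b+a$. The projection onto $B$ and the identity minus that projection are both nonexpansive. Hence $|b_j-b|$ and $|a_j-a|$ are at most $\sqrt\delta R$. Since $\langle a,b_j-b\rangle\le0$,

$$\langle a_j,b_j-b\rangle\le\langle a_j-a,b_j-b\rangle\le\delta R^2.$$

Therefore $b'=b+\delta R\,a_j/|a_j|$ satisfies $\langle a_j,b'\rangle\ge\langle a_j,b_j\rangle$, which proves the claim.

Now let $(u,\tau)$ attain $q_W$. If $|\tau|\ge1$, this point already has value at least $1$ in (2). Otherwise let $\rho=\frac12\sqrt{\gamma(1-\tau^2)}$, and write $u=sb$ with $\|b\|_*=1$ and $s\ge\rho$. With $b'$ and $j$ from the claim,

$$\max_\pm\big|\varphi_j\big(u\pm\rho(b'-b)\big)\big|=s|\varphi_j(b)|+\rho|\varphi_j(b'-b)|\ge\rho|\varphi_j(b')|\ge\rho.$$

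So one of the points $(u\pm\rho(b'-b),\tau)$ has value at least $1$ in (2). Its $H$-distance from $(u,\tau)$ is at most $\rho\delta R\le\delta\sqrt\Delta$. $\square$

**Theorem 5.** *Let $\kappa=\max\{1,\Delta/(n\epsilon)\}$. For every norm, an $\epsilon$-optimal predictor can be computed with probability at least $0.9$ in time*

$$\kappa^{(n-1)/2}\cdot\mathrm{poly}\ \le\ \exp\Big(\frac{\Delta}{2e\epsilon}\Big)\cdot\mathrm{poly}.$$

*Proof.* By Theorem 4 we may assume $H\succ0$. Set

$$\theta=\frac1{3(n+1)\kappa},\qquad\sigma^2=\frac1\kappa-3\theta=\frac n{(n+1)\kappa},\qquad\delta=\frac\theta{2n}.$$

*The algorithm.* If $n\le3$, use the single subspace $W=\mathbb R^n$. If $n\ge4$, fix a two-dimensional rational subspace $U$ containing $u_0$ and $d=\Sigma^{-1}X^Tz/m$. Let $U^\perp$ be its $\Sigma$-orthogonal complement. Draw $\lceil8n\kappa^{(n-3)/2}\rceil$ independent uniform points $\xi$ from the $\Sigma$-unit sphere of $U^\perp$. Each is needed only through a rational approximation $\xi'$ with $\|\xi'-\xi\|_\Sigma\le\theta/3$. Use the subspaces $W=U+\operatorname{span}(\xi')$.

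Let $\mathcal Q$ be the union of the lists that Lemma 5 gives for these subspaces. Run Algorithm 1 with tolerance $\theta\Delta/n$.

*Running time.* Since $1/\delta=O(n^2\kappa)$, in both cases $|\mathcal Q|=O(n^3\kappa^{(n-1)/2})$. Proposition 1 gives the first bound. The second follows from $(T/n)^n\le e^{T/e}$ with $T=\Delta/\epsilon$.

*Some subspace is good.* We claim that, with probability at least $0.9$, one of the subspaces satisfies

$$(1-\sigma^2-\theta)\,q_W\le q^*. \tag{4}$$

This is clear if $n\le3$ or $q^*=0$, so assume otherwise. Let $r^*$ attain $q^*$. Choose a linear functional $\psi\le N$ with $\psi(r^*)=N(r^*)$. The halfspace $\{\psi\ge1\}$ lies in $\{N\ge1\}$ and contains $r^*$. It can therefore be written as $\{r:\langle g,r-r_0\rangle_H\ge t\}$, with $\|g\|_H=1$ and $0<t\le\sqrt{q^*}$.

For $v\in U^\perp$ and $u\in U$ we have

$$\langle(v,0),(u,\tau)\rangle_H=\langle v,u+\tau d/2\rangle_\Sigma=0.$$

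Hence $\mathbb R^{n+1}$ is the $H$-orthogonal sum of $U\times\mathbb R$ and $U^\perp\times\{0\}$. Let $(g_\perp,0)$ be the second component of $g$. The sphere of $U^\perp$ has dimension $n-3$. By Lemma 1, each draw satisfies $\langle g_\perp,\xi\rangle_\Sigma^2\ge(1-\sigma^2)\|g_\perp\|_\Sigma^2$ with probability at least

$$\frac{\sigma^{n-3}}{2n}\ge\frac{\kappa^{-(n-3)/2}}{2\sqrt e\,n}.$$

So all draws fail with probability at most $\exp(-4/\sqrt e)<0.1$.

For a successful draw, the squared $H$-distance from $g$ to $W\times\mathbb R$ is at most $(\sigma+\theta/3)^2\le\sigma^2+\theta<1$. The projection of $g$ onto $W\times\mathbb R$ thus has squared length at least $1-\sigma^2-\theta$. Moving from $r_0\in W\times\mathbb R$ along this projection, we enter the halfspace within distance $t/\sqrt{1-\sigma^2-\theta}$. This proves (4).

*The error.* Take $W$ satisfying (4), and let $\hat q=\min\{\Delta/n,q_W\}$. Then

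$$\hat q-q^*\le(\sigma^2+\theta)\hat q\le(\sigma^2+\theta)\Delta/n.$$

Lemma 5 and $\bar q\le\Delta/n$ give $\sqrt{\bar q}\le\sqrt{\hat q}+\delta\sqrt\Delta$. Both square roots are at most $\sqrt\Delta$, so $\bar q-\hat q\le2\delta\Delta=\theta\Delta/n$. By Proposition 1,

$$L(w)-\mathrm{OPT}\le(\sigma^2+3\theta)\frac\Delta n=\frac\Delta{n\kappa}\le\epsilon.\qquad\square$$

## 7 Lower Bounds

We now show that Theorems 4 and 5 are sharp. Both proofs use the same sample and vary only the norm.

Take $\gamma=4$ and $m=n+1$. The examples are $(e_i,0,0)$ for $i\in[n]$, where $e_i$ is the $i$th basis vector, together with $(0,1,2)$. We use only norms with $\|w\|_*\ge\|w\|_\infty$. Then $\|e_i\|\le1$, so we may take $R^2=n/m$, which gives $\Delta/n=1/m$.

With $(u,\tau)=\Phi(w)$, Lemma 2 gives

$$mL(w)=\|u\|_2^2+\tau^2=1-\|u\|_*^2+\|u\|_2^2. \tag{5}$$

As $w$ varies, $u$ covers the unit ball of $\|\cdot\|_*$. Hence

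$$m\cdot\mathrm{OPT}=\varrho^{-2},\qquad\text{where }\varrho=\max_{u\ne0}\frac{\|u\|_*}{\|u\|_2}\ge1. \tag{6}$$

### 7.1 The Threshold Is Sharp

**Theorem 6.** *For every fixed $\delta\in(0,1)$, it is NP-hard to find a predictor with $L(w)\le\mathrm{OPT}+(1-\delta)\Delta/n$. This holds even for polyhedral norms whose duals are evaluated by explicit linear programs.*

*Proof.* A Label Cover instance is a bipartite graph with edge set $E$, a label set for each side, and a map $\pi_{ab}$ from left labels to right labels for each edge $ab$. A labelling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. For every constant $s>0$, with label sets of constant size, it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies more than $s|E|$ edges [1, 16]. Take a rational $s\le\delta/8$. By taking disjoint copies we may assume $s|E|\ge1$.

Consider assignments of a probability distribution $\mu_c$ on labels to each vertex $c$, such that $\pi_{ab}$ pushes $\mu_a$ forward to $\mu_b$ for every edge. These are linear constraints. Let $\Pi\subset\mathbb R^n$ be the possibly empty polytope of the resulting concatenated vectors $\nu=(\mu_b)_{ab\in E}$.

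If labels are drawn independently from these distributions, edge $ab$ is satisfied with probability $\|\mu_b\|_2^2$. So in the negative case every $\nu\in\Pi$ has $\|\nu\|_2^2\le s|E|$. In the positive case, point masses give some $\nu\in\Pi$ with $\|\nu\|_2^2=|E|$.

Let $D=\lceil\sqrt{s|E|}\rceil\le2\sqrt{s|E|}$, and define

$$\|w\|_*=\max\Big\{\|w\|_\infty,\ \max_{\nu\in\Pi}|w^T\nu|/D\Big\},$$

omitting the second term if $\Pi$ is empty. In the negative case $\varrho=1$, so every $w$ has $mL(w)\ge1$ by (6). In the positive case $\varrho^{-2}\le4s$, so a predictor of the stated accuracy has $mL(w)\le4s+1-\delta\le1-\delta/2$. Evaluating $L(w)$ distinguishes the two cases. $\square$

### 7.2 The Running Time Is Optimal

**Theorem 7.** *Let $n\ge2$, and suppose that $\kappa=\Delta/(n\epsilon)>1$ for the sample above. Suppose a randomised algorithm makes at most $K$ queries and, for every norm consistent with its input, is $\epsilon$-optimal with probability at least $1/2$. Then*

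$$K+1\ge\tfrac12\,\kappa^{(n-1)/2},$$

*even if queries return exact values of both $\|\cdot\|$ and $\|\cdot\|_*$. For any prescribed ratio $\Delta/\epsilon\ge6$, a suitable choice of $n$ gives $K+1\ge\frac16\exp(\Delta/(2e\epsilon))$.*

*Proof.* Fix $\beta$ with $4^{-\beta}<1-1/\kappa$, and take any $\sigma^2\in(1/\kappa,1-4^{-\beta})$. For a uniformly random Euclidean unit vector $a$, define

$$\|w\|_*=\max\Big\{\|w\|_2,\ \frac{|a^Tw|}{\sqrt{1-\sigma^2}}\Big\}.$$

This norm is consistent with $\beta$ and $R$. Call $v$ *revealing* if $(a^Tv)^2>(1-\sigma^2)\|v\|_2^2$. If $v\neq0$ is not revealing, then $\|v\|_*=\|v\|_2$. In that case also $\|v\|=\|v\|_2$, because $v^Tv/\|v\|_*\le\|v\|\le\|v\|_2$.

Fix the random bits of the algorithm and run it on the Euclidean norm. Its queries and its output form at most $K+1$ vectors, all independent of $a$. By Lemma 1, the probability that any of them is revealing is at most $(K+1)\sigma^{n-1}$.

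If none is revealing, the run on the random norm is identical. By (5), its output has $mL(w)=1$. By (6), $m\cdot\mathrm{OPT}=1-\sigma^2$. The error is then $\sigma^2\Delta/n>\epsilon$. Hence $(K+1)\sigma^{n-1}\ge1/2$, and letting $\sigma^2$ decrease to $1/\kappa$ proves the first claim.

For the second, put $T=\Delta/\epsilon$ and $n=\lfloor T/e\rfloor\ge2$. Then $\kappa\ge e$, so $K+1\ge\frac12e^{T/(2e)-1}\ge\frac16e^{T/(2e)}$. $\square$

### 7.3 The $\ell_p$ Norms

Theorem 3 covers $p=1$ and $p=2$. The next statement, proved in Appendix B, shows that its conclusion fails for the other exponents unless P = NP.

**Proposition 2.** *Fix $p=\infty$, or a rational $p>1$ with $p\ne2$. Under the $\ell_p$ cost, finding an $\epsilon$-optimal predictor is NP-hard. This holds even when all numerators and denominators in the input, including those of $\epsilon$, are polynomially bounded.*

## 8 Conclusions and Future Work

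Global optimisation of the least squares SPG does not depend on a Euclidean cost. One bisection scheme converges linearly for all norms of the form (3), and converges linearly to within $\gamma R^2/(4n)$ for every norm. Below that threshold, it uses the optimal number of norm evaluations up to a polynomial factor.

Our algorithm relies on general-purpose convex optimisation, and we have not evaluated it empirically. A first-order implementation for the $\ell_1$ and group norms would be useful. We have also assumed that all providers share one symmetric cost. Provider-specific and asymmetric costs are not covered by our analysis.

## 9 Broader Impact

This work is theoretical. It lets a learner choose a cost model that better reflects how records are falsified. A predictor designed for manipulating providers may be less accurate for those who report honestly, and this should be checked before deployment.

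## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[2] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

[3] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Math. Programming*, 1995.

[4] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, 2016.

[5] N. Bishop, L. Tran-Thanh and E. Gerding. Optimal learning from verified training data. *NeurIPS*, 2020.

[6] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 2002.

[7] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

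[8] M. Brückner and T. Scheffer. Stackelberg games for adversarial prediction problems. *KDD*, 2011.

[9] J. Dong, A. Roth, Z. Schutzman, B. Waggoner and Z. S. Wu. Strategic classification from revealed preferences. *EC*, 2018.

[10] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[11] D. J. H. Garling and Y. Gordon. Relations between some constants associated with finite dimensional Banach spaces. *Israel J. Math.*, 1971.

[12] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] O. L. Mangasarian. Polyhedral boundary projection. *SIAM J. Optim.*, 1999.

[14] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

[15] Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

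[16] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[17] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] D. Steinberg. *Computation of Matrix Norms with Applications to Robust Optimization*. Master's thesis, Technion, 2005.

[20] S. A. Vavasis and R. Zippel. Proving polynomial-time for sphere-constrained quadratic programming. Technical report, Cornell University, 1990.

[21] J. Wang, H. Chen, R. Jiang, X. Li and Z. Li. Fast algorithms for Stackelberg prediction game with least squares loss. *ICML*, 2021.

[22] J. Wang, W. Huang, R. Jiang, X. Li and A. L. Wang. Solving Stackelberg prediction game with least squares loss via spherically constrained least squares reformulation. *ICML*, 2022.

[23] T. Wei, Y. Xu, X. Wang, P.-H. Ho, B. Shankar M. R., R. State and B. Ottersten. Low-complexity algorithm for Stackelberg prediction games with global optimality. arXiv:2604.02676, 2026.

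[24] Y. Ye. A new complexity result on minimization of a quadratic function with a sphere constraint. In *Recent Advances in Global Optimization*, 1992.

## A Finite Precision

We complete the proof of Proposition 1. Let $\eta$ be the working precision. We write $C$ for various quantities of size at most $2^{\mathrm{poly}}$ that do not depend on $\eta$.

The norm $N$ is within a factor $C$ of the Euclidean norm. Rational linear algebra gives $r_0$, and the point in step 2, with polynomial size [18, Chapter 3]. If $H\succ0$, its least eigenvalue is at least $1/C$. So all points $r$ considered lie in a ball of radius $C$, on which $f$ and $N$ are $C$-Lipschitz. The formula for $\Phi$ shows that it is globally $C$-Lipschitz.

*Steps 1 and 3.* Theorem 1 gives $N(r^-)\le1$ and $f(r^-)\le P+\eta$. Carrying out the comparisons and square roots in Lemma 4 to sufficient precision gives $N(r^+)\ge1-3\eta$ and $f(r^+)\le f_0+q_2+\eta$.

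*Step 4.* For each minorant, round $Q$ and apply Theorem 2. This gives a feasible point whose value in (2) is within $\eta$ of the inner maximum, and an estimate of that value with error at most $\eta$. Accept $q$ if some estimate is at least $1-2\eta$. Every $q$ with $F(q)\ge1$ is accepted, so $q_1\le\bar q$ still holds. Every accepted point has $N^2\ge1-3\eta$, and hence $N\ge1-3\eta$.

*Step 5.* Bisect the segment using evaluations of $N$ with error $\eta$. Keep $N\le1+3\eta$ at one end and $N\ge1-3\eta$ at the other. After $O(\log(C/\eta))$ steps we have a point $r$ of the segment with $|N(r)-1|\le4\eta$. The point $\hat r=(\hat u,\hat\tau)=r/N(r)$ lies on the sphere, is within $C\eta$ of $r$, and can be computed to any precision. We can therefore certify one of the following two cases.

- If $1-\hat\tau\ge\eta^2$, return a rational $w$ within $\eta$ of $2\hat u/(1-\hat\tau)$.
- If $1-\hat\tau\le2\eta^2$, return a rational $w$ of polynomial size with $\|w\|_*^2\ge\gamma/\eta^2$. Then $\hat r$ and $\Phi(w)$ both satisfy $1-\tau\le2\eta^2$ and $\|u\|_*\le\sqrt\gamma\,\eta$.

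In both cases $\Phi(w)$ is within $C\eta$ of $r$. Hence $L(w)\le\max\{f(r^-),f(r^+)\}+C\eta$. Taking $\eta=2^{-\mathrm{poly}}$ makes the total error smaller than the available slack. Each minorant costs $\mathrm{poly}$ time per iteration. $\square$

## B Proof of Proposition 2

The loss of a given predictor can be evaluated to any precision, so it suffices to show that approximating $\mathrm{OPT}$ is hard. In both constructions, one example is $(0,\Lambda,2\Lambda)$, which contributes $\Lambda^2\tau^2$ to $mf$. All other examples have $z_i=0$.

**The case $p=\infty$.** Let $A$ have nonnegative integer entries and row sums equal to $4$. Deciding whether $Av=0$ for some $v\in\{\pm1\}^n$ is the positive 2-in-4 satisfiability problem, which is NP-complete by Schaefer's theorem [17].

Use the rows of $I_n$ and of $A$ as examples with label $0$. Set $\gamma=4n^2$ and $\Lambda=n+1$. The sphere is $\|u\|_1=n\sqrt{1-\tau^2}$, so by homogeneity

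$$m\cdot\mathrm{OPT}=\min\Big\{\Lambda^2,\ \min_{\|u\|_1=n}\big(\|u\|_2^2+\|Au\|_2^2\big)\Big\}.$$

If $\|u\|_1=n$ and $v\in\{\pm1\}^n$ is a sign vector of $u$, then $\|u\|_2^2=n+\|u-v\|_2^2$. So $m\cdot\mathrm{OPT}=n$ on positive instances. On negative instances, some row $a$ satisfies

$$2\le|a^Tv|\le|a^Tu|+4\|u-v\|_2.$$

By Cauchy–Schwarz, $m\cdot\mathrm{OPT}\ge n+4/17$.

**The case $1<p<\infty$.** Let $s=p/(p-1)\ne2$, $c_2=\binom s2>0$ and $c_3=\binom s3\ne0$. Constants in $O(\cdot)$ depend only on $p$. Take a graph with $k$ vertices and clique number $\omega\ge2$, where $k$ is sufficiently large.

*A cubic form.* Introduce a variable $v_i$ for each vertex and $v_{ij}$ for each edge. The block

$$T(a,b,c)=(a+b+c,\ a-b-c,\ -a+b-c,\ -a-b+c)$$

has sum $0$, sum of squares $4(a^2+b^2+c^2)$, and sum of cubes $24abc$. Concatenate one block $T(v_i,v_j,v_{ij})$ for each edge, and $k-\deg(i)$ blocks $T(v_i,0,0)$ for each vertex. The resulting vectors $h$ form a subspace $V\subset\mathbb R^n$, with $n\le4k^2$, which is orthogonal to the all-ones vector $\mathbf 1$.

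The map $v\mapsto h$ has orthogonal integer columns of squared length $4$ or $4k$. So the entries of the orthogonal projector $P_V$ are multiples of $1/(4k)$.

Put $S_1=\sum v_i^2$ and $S_2=\sum v_{ij}^2$, so that $\|h\|_2^2=4kS_1+4S_2$. The Motzkin–Straus theorem [14] states that the maximum of $\sum_{ij\in E}t_it_j$ over the probability simplex is $(1-1/\omega)/2$. Together with Cauchy–Schwarz, it shows that the largest value of $\sum_lh_l^3$ for fixed $S_1,S_2$ is $24S_1\sqrt{S_2(1-1/\omega)/2}$. On the unit sphere, this is largest at $S_1=1/(6k)$ and $S_2=1/12$. Hence

$$\max_{h\in V,\ \|h\|_2=1}\Big|\sum_lh_l^3\Big|=\mu:=\frac1k\sqrt{\frac23\Big(1-\frac1\omega\Big)}.$$

Distinct values of $\omega\le k$ give values of $\mu$ at least $1/(3k^3)$ apart.

*The game.* Let $\delta=k^{-4}$ and $\Lambda=\delta^{-4}$. Use the rows of $I_n$ with label $1$, and the rows of $\Lambda(I-P_V)$ with label $\Lambda$. Let $\gamma$ be an integer multiple of $\delta^5$ within $\delta^5$ of $4(n+c_2\delta^2)^{2/s}$. As $n\delta\le4$, we have $(\gamma/4)^{s/2}=n+c_2\delta^2+O(\delta^4)$.

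Writing $u=\mathbf 1+h$, Lemma 2 shows that $m\cdot\mathrm{OPT}$ is the minimum of

$$\|h\|_2^2+\Lambda^2\|(I-P_V)h\|_2^2+\Lambda^2\tau^2\quad\text{subject to}\quad\|\mathbf 1+h\|_s^s=(\gamma/4)^{s/2}(1-\tau^2)^{s/2}. \tag{7}$$

For $\|h\|_2\le2\delta$, Taylor's theorem gives

$$\|\mathbf 1+h\|_s^s=n+s\mathbf 1^Th+c_2\|h\|_2^2+c_3\sum_lh_l^3+O(\delta^4). \tag{8}$$

Consider any feasible point of (7) with value at most $4\delta^2$. It has $\|h\|_2\le2\delta$, and both $\|(I-P_V)h\|_2$ and $|\tau|$ are at most $2\delta^5$. Therefore

$$|\mathbf 1^Th|\le2\sqrt n\,\delta^5=O(\delta^4),\qquad\Big|\sum_lh_l^3\Big|\le\mu\|h\|_2^3+O(\delta^4).$$

By (8), the constraint becomes

$$\|h\|_2^2=\delta^2-\frac{c_3}{c_2}\sum_lh_l^3+O(\delta^4). \tag{9}$$

This first gives $\|h\|_2^2=\delta^2+O(\delta^3)$, and so $\|h\|_2^3=\delta^3+O(\delta^4)$. Substituting back, the value of the point is at least $\delta^2-(|c_3|/c_2)\mu\delta^3-O(\delta^4)$.

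Conversely, choose a unit vector $g\in V$ with $c_3\sum_lg_l^3=|c_3|\mu$. By (8) and the intermediate value theorem, $(h,\tau)=(tg,0)$ is feasible for some $t\in(0,2\delta)$. Its value is $t^2\le4\delta^2$, so (9) applies, and shows that this point meets the lower bound up to $O(\delta^4)$. Since $|c_3|/c_2=|s-2|/3$,

$$m\cdot\mathrm{OPT}=\delta^2-\frac{|s-2|}3\,\mu\,\delta^3+O(\delta^4).$$

Accuracy $\epsilon=\delta^4/m$ therefore determines $\mu$ to within $O(k^{-4})$, which determines $\omega$ for large $k$. All numbers used have numerators and denominators polynomial in $k$. $\square$
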